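# A Short Proof that Lifted Belief Propagation Is Correct and Minimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted belief propagation speeds up inference in Markov logic by passing messages between sets of ground atoms and clauses. Singla and Domingos (2008) showed that there is a unique minimal lifted network, that their construction returns it, and that belief propagation on it reproduces the ground results. We derive all three statements from one short induction. The construction is itself a message-passing algorithm, so the fact that makes lifting correct also makes it minimal. The setting is the original one: a finite domain, real weights, the flooding schedule, and one message per occurrence of an atom in a clause. Minimality is among lifted networks with one supernode per argument and well-defined edge weights. We show by example that numerical equality of messages cannot replace these requirements, and prove that equality of messages as formal expressions can.

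## Introduction

Relational probabilistic models are built from a few templates, and inference in them repeats the same computation many times. Lifted inference tries to perform each such computation once. For belief propagation (BP), Jaimovich *et al.* (2007) did this in the absence of evidence. Singla and Domingos (2008) handled arbitrary evidence with their lifted network construction algorithm (LNC), and proved it correct and optimal.

Their proof has four stages. Uniqueness is argued by contradiction. One induction shows that LNC never splits a set unnecessarily. A second, alternating between atoms and clauses, shows that it never merges sets. Agreement with ground BP is then deduced. Kersting *et al.* (2009) extend the theorem to general factor graphs and refer to the same argument.

LNC is now understood as a form of color refinement, and the shortest route to the theorem that we know goes through this connection. One proves that refinement finds the unique coarsest stable partition (Berkholz *et al.* 2017, Propositions 2 and 3). One then proves by a separate induction that messages respect this partition, as Morris *et al.* (2019) and Xu *et al.* (2019) do for graph neural networks.

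In this paper we show that the separate argument for minimality can be dropped. We prove once that a local algorithm behaves identically on the ground network and on a lifted one. Taking the algorithm to be BP gives correctness. Taking it to be LNC gives minimality and uniqueness. Termination takes three sentences, and the proof relies on no outside result.

The principle behind the induction is not ours. It is the lifting lemma for anonymous networks (Angluin 1980; Boldi & Vigna 2002), and Boldi and Vigna's theory of minimum bases is the closest earlier work. Bollen *et al.* (2023) prove related facts for compressed graph neural networks. The view of LNC as a simulation of BP is already in Singla and Domingos (2008), and Kersting *et al.* (2009) phrase it as passing colors. Our contribution is a formulation in which ground BP, lifted BP and LNC are exact instances of one recurrence, and the shorter proof that results.

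## Background

### Belief Propagation

We describe factor graphs (Kschischang *et al.* 2001) with edge weights, so that one set of equations covers ground and lifted BP. A *network* has finitely many Boolean *nodes* and finitely many *features*. Each feature $f$ has a tuple of nodes $(f_1,\dots,f_k)$ as its arguments, and a *type* $\tau(f)$ that determines its factor $\phi_{\tau(f)}$. The pair $(f,i)$ is an *edge* joining $f$ to $f_i$, and has a positive integer weight. We write $I(x)$ for the multiset of edges at node $x$, each repeated according to its weight.

At step $t$, edge $e$ carries a message $\nu_t(e)$ to its feature and a message $\mu_t(e)$ to its node. Under the flooding schedule, $\nu_0(e)=1$ and

$$\mu_t(f,i)(v)=\sum_{\mathbf v:\,v_i=v}\phi_{\tau(f)}(\mathbf v)\prod_{j\ne i}\nu_t(f,j)(v_j), \tag{1}$$

$$\nu_{t+1}(f,i)=\prod_{e\in I(f_i)-(f,i)}\mu_t(e), \tag{2}$$

where the minus sign removes one copy of $(f,i)$. The unnormalized marginal of $x$ at step $t$ is $\prod_{e\in I(x)}\mu_t(e)$.

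With unit weights this is ordinary BP. In general, an edge of weight $n$ contributes the power $n$ to these products, or $n-1$ when one copy is removed. This is exactly the lifted BP of Singla and Domingos.

### Markov Logic

Fix a Markov logic network $\mathbf M$, that is, a finite set of function-free clauses with real weights (Richardson & Domingos 2006). Fix also a finite set of constants $\mathbf C$ and a consistent set of ground literals $\mathbf E$. The *status* of a ground atom is true, false or unknown, according to $\mathbf E$.

The *ground network* $\mathbf G$ has the ground atoms as nodes, the ground clauses as features, and unit edge weights. The arguments $c_1,\dots,c_k$ of a ground clause $c$ are the atoms of its literals, in order, so each occurrence has its own edge.[^1] The type of $c$ consists of its first-order clause and the statuses of its arguments. If that clause has weight $w$, the factor is $0$ on assignments that contradict a status. On other assignments it is $e^w$ if the clause is satisfied and $1$ if not.

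An atom that occurs in no ground clause passes no messages and is not produced by LNC's projections. We leave such atoms out.

[^1]: This is Singla and Domingos's rule of one message per occurrence. To give coinciding atoms a single edge instead, first divide each clause's groundings by their pattern of coincidences, and treat each part as a clause. The proof is unchanged.

## Lifted Belief Propagation

We first restate the definitions of Singla and Domingos. Throughout, the groundings of each predicate and of each clause are partitioned into classes, and $[a]$ and $[c]$ denote the classes of atom $a$ and ground clause $c$.

**Definition 1** The classes are *supernodes* and *superfeatures* if, at every step of BP on $\mathbf G$, the members of each class send the same messages and receive the same messages.

**Definition 2** Supernodes and superfeatures form a *lifted network* if:

- **(A)** *Each argument is one supernode.* The class $[c_i]$ depends only on $[c]$ and $i$.
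- **(B)** *Each edge has one weight.* The number $T(a,F,i)$ of ground clauses $c\in F$ with $c_i=a$ depends only on $[a]$, the superfeature $F$, and $i$.

A lifted network is *minimal* if none has fewer supernodes and superfeatures.

Conditions (A) and (B) spell out what the original definition requires. It gives each superfeature the factor of its clause, which takes one node per literal. It also gives each edge a weight, namely the number of messages that *each* atom of the supernode receives from the superfeature. The original proof uses both conditions.

Call the partitions *stable* if they satisfy (A) and (B) and the atoms in each class have the same status. Stable partitions define a network $\mathbf L$ on the classes by

$$\tau([c])=\tau(c),\qquad [c]_i=[c_i],\qquad I([a])=\{\!\{([c],i):(c,i)\in I(a)\}\!\}, \tag{3}$$

where double braces denote a multiset. The weight of edge $([c],i)$ is thus $T(c_i,[c],i)$.

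Every lifted network is stable. Indeed, by Equation 1, the first messages an atom receives vanish exactly at the values that $\mathbf E$ excludes for it, so they reveal its status.

Table 1 shows LNC.

**Table 1: The algorithm LNC of Singla and Domingos, restated.**

```
group the atoms of each predicate by status
repeat
    join:     group the groundings c of each clause by ([c_1], ..., [c_k])
    project:  regroup the atoms a of each predicate by their
              tables of counts T(a, ., .)
until a pass leaves the groups of atoms unchanged
return the groups, with the nonzero counts T as edge weights
```

**Definition 3** A *local algorithm* gives each feature $f$ of a network a *state* $s_t(f)$, and each node $x$ an *inbox* $B_t(x)$, for $t=0,1,\dots$. The state $s_0(f)$ is a function of $\tau(f)$, and

$$B_t(x)=\{\!\{(s_t(f),i):(f,i)\in I(x)\}\!\},\qquad s_{t+1}(f)=U\big(s_t(f),B_t(f_1),\dots,B_t(f_k)\big),$$

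where the rule $U$ does not depend on the network.

*BP is local.* Let $s_t(f)$ consist of $\tau(f)$ and the messages $\nu_t(f,1),\dots,\nu_t(f,k)$. By Equation 1, an inbox entry $(s_t(f),i)$ determines $\mu_t(f,i)$. Equation 2 deletes one copy of $(s_t(f),i)$ from $B_t(f_i)$ and multiplies the messages of the remaining entries. The marginal of $x$ is the product over all of $B_t(x)$.

*LNC is local.* Let $s_0(f)=\tau(f)$, and let $s_{t+1}(f)$ consist of the first-order clause of $f$ and the inboxes $B_t(f_1),\dots,B_t(f_k)$. On $\mathbf G$ this is Table 1, with states as names for the groups of ground clauses. The first join groups by type. The inbox $B_t(a)$ is the table of counts of $a$, and each later join groups by the clause and the tables of its arguments. So pass $t$, counting from $0$, groups the ground clauses by $s_t$ and the atoms by $B_t$.

**Theorem 1** (Singla & Domingos 2008) For $\mathbf M$, $\mathbf C$ and $\mathbf E$ as above, LNC halts, and its output $\mathbf L^*$ is the unique minimal lifted network. At every step of flooding BP, each ground atom has the same marginal in $\mathbf G$ as its supernode has in $\mathbf L^*$.

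*Proof.* The three parts below rest on one claim.

**Claim.** *Run a local algorithm on $\mathbf G$ and on the network $\mathbf L$ of any stable partitions. Then $s_t(c)=s_t([c])$ and $B_t(a)=B_t([a])$ for all $t$, $c$ and $a$.*

The initial states agree by the first identity in (3). If the states agree at step $t$, so do the inboxes, by the third. By the second, $c$ and $[c]$ then give $U$ the same inputs, so the states agree at step $t+1$. This proves the claim.

1. *LNC halts with stable partitions.* Two atoms grouped together by a pass have the same nonzero table of counts. They therefore occur at the same position in one group formed by that pass's join, so they were already together before the pass. Thus groups of atoms only split, so LNC halts, and atoms of different status remain apart. The last pass leaves these groups unchanged, so its join gives (A) and its projection gives (B).

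2. *Correctness: apply the claim to BP on $\mathbf L^*$.* Each ground edge $(c,i)$ carries the same messages as $([c],i)$, and each atom $a$ has the same marginal as $[a]$. The members of a class therefore exchange the same messages, and by (B) they do so with the same multiplicities. So Definition 1 holds, and $\mathbf L^*$ is a lifted network.

3. *Minimality: apply the claim to LNC on any lifted network $\mathbf L$.* The members of a class of $\mathbf L$ share a state or an inbox in every pass, so LNC never separates them. Each class of $\mathbf L^*$ is therefore a union of classes of $\mathbf L$. Hence $\mathbf L$ has at least as many supernodes and at least as many superfeatures as $\mathbf L^*$. If both numbers are equal, the partitions coincide, and by (3) so do the networks. □

The proof is complete. The rest of this section examines the role of (A) and (B), and is not needed for it.

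These conditions cannot simply be dropped. Take the single clause $\mathtt P(\mathtt x)\vee\mathtt Q(\mathtt x)\vee\mathtt R(\mathtt x)$ with any weight $w$, the constants $\mathtt A$ and $\mathtt B$, and the evidence $\mathtt Q(\mathtt A)$, $\neg\mathtt R(\mathtt A)$, $\neg\mathtt Q(\mathtt B)$, $\mathtt R(\mathtt B)$. Both $\mathtt P(\mathtt A)$ and $\mathtt P(\mathtt B)$ always send $1$ and receive $(e^w,e^w)$, yet LNC separates them. Merging them satisfies Definition 1 and violates (B). So LNC need not minimize the number of classes subject only to numerical equality of messages. Kersting *et al.* (2010) exploit gaps of this kind to compress networks further.

One can instead read "the same messages" as "the same expressions". Define *formal messages* by leaving Equations 1 and 2 unevaluated:

$$\nu_0(e)=\emptyset,\qquad \mu_t(f,i)=\big(\tau(f),i,(\nu_t(f,j))_{j\ne i}\big),\qquad \nu_{t+1}(f,i)=\{\!\{\mu_t(e):e\in I(f_i)-(f,i)\}\!\}.$$

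Under this reading, Definition 1 alone singles out $\mathbf L^*$.

**Proposition 1** The partitions of $\mathbf L^*$ satisfy Definition 1 for formal messages, and all partitions that do so refine them.

*Proof.* Formal BP is local, so part 2 above gives the first statement.

For the second, let $\beta_t(a)$ be the multiset of formal messages that atom $a$ receives at step $t$. Write $a\approx a'$ if $\beta_t(a)=\beta_t(a')$ for all $t$. Write $c\approx d$ if $c$ and $d$ exchange the same formal messages at every position and step. Any partitions satisfying Definition 1 refine $\approx$. Since part 3 uses only stability, it suffices to show that $\approx$ is stable.

Each $\mu_t$ names a type and a position, so $\approx$ respects clauses, predicates and statuses. Condition (A) follows from

$$\beta_t(c_i)=\nu_{t+1}(c,i)+\{\!\{\mu_t(c,i)\}\!\}. \tag{4}$$

For (B), note that emptying the multisets at nesting depth $t+1$ turns $\mu_{t+1}(e)$ into $\mu_t(e)$. As there are finitely many edges, there is a step $r$ such that edges with equal $\mu_r$ have equal $\mu_t$ for all $t$. Given $a\approx a'$, pair off their edges so that paired edges have equal $\mu_r$. A pair $(c,i)$, $(d,i)$ then has $\tau(c)=\tau(d)$, and $\nu_t(c,j)=\nu_t(d,j)$ for all $t$ and all $j\ne i$. By (4), this also holds for $j=i$. So $c$ and $d$ receive, and hence send, the same messages. Thus $c\approx d$ for every pair, which gives (B). □

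## Conclusion and Future Work

The correctness and the minimality of lifted BP are one fact applied to two algorithms. A lifted network reproduces every local computation, and LNC is such a computation. Since the proof of correctness uses only locality, $\mathbf L^*$ serves equally for max-product BP under the flooding schedule.

We have not treated the later merging of clauses simplified by evidence, or the compact representation of supernodes, both of which lie outside the original theorem. A natural next step is to seek a similarly short analysis of constructions that exploit symmetries among a factor's arguments.
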